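# RANK-REVEALING SEPARABLE SIMPLEX-STRUCTURED MATRIX FACTORIZATION: EVERY MATRIX HAS A WELL-CONDITIONED NEAR-OPTIMAL BASIS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Separable simplex-structured matrix factorization approximates the columns of a matrix by the convex hull of $r$ of them and the origin. Its robustness theory assumes that the noise level $\epsilon$ is small compared with $\kappa$, the smallest distance from a basis column to the hull of the others. We ask how much of this assumption holds for an arbitrary matrix, and show that it always holds up to an absolute constant. Every matrix admits a factorization with $\epsilon\le16\kappa$ at every rank up to its number of nonzero vertices. Good conditioning is also compatible with a nearly optimal fit. If $f_r$ is the best residual achievable with $r$ columns and $0<\gamma\le1$, then some $r$ columns have residual at most $(1+\gamma)f_r$ and $\kappa\ge\gamma f_{r-1}/45$. The dependence on $\gamma$ is optimal, and the best-fitting columns themselves can be arbitrarily ill conditioned. The upper bounds hold in every norm and every dimension.

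***Index Terms*—** separability, column selection, conditioning, rank-revealing factorization, convex hull approximation

## 1. INTRODUCTION

Let $X=[x_1,\dots,x_n]\in\mathbb R^{m\times n}$ be nonzero, and let $\Delta^r=\{h\in\mathbb R^r : h\ge0,\ \sum_kh_k\le1\}$. Separable simplex-structured matrix factorization (separable SSMF) looks for $r$ indices $\mathcal K$ such that each $x_j$ is close to $X(:,\mathcal K)h$ for some $h\in\Delta^r$. In hyperspectral imaging, for instance, the selected columns are the pure pixels.

**Problem statement** Recovery guarantees rest on the following model [1].

**Assumption 1.** *We have $X=WH+N$ with $W=[w_1,\dots,w_r]$. The columns of $H$ lie in $\Delta^r$ and include the $r$ unit vectors, the columns of $N$ have norm at most $\epsilon$, and*

$$\kappa(W)=\min_k\ \min_{h\in\Delta^{r-1}}\|w_k-W(:,[r]\setminus\{k\})h\|>0,$$

*where $[r]=\{1,\dots,r\}$.*

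Gillis [1] proved that the best-fitting $r$ columns recover $W$ within $8\epsilon/\kappa(W)+\epsilon$, provided that $\epsilon<\kappa(W)/4$ and $\max_k\|w_k\|_2=1$.

Without noise, the condition $\kappa(W)>0$ costs nothing, because a column in the hull of the others can be discarded. Is the same true with noise? That is, *does every matrix have $r$ columns that fit it almost optimally and whose conditioning is comparable to their residual?*

The noiseless argument does not settle this. If we repeatedly discard a column lying within $\delta$ of the hull of the others, the columns that approximated it may be discarded in turn. The triangle inequality then bounds the final residual only by $n\delta$.

**Earlier work** Three lines of research are relevant.

1. *Recovery under a conditioning assumption.* The analyses in [1, 2, 3, 4] assume a basis whose conditioning is large compared with the noise. The closest formulation to ours is the soft convex hull problem of Bhattacharyya, Kannan and Kumar [5], who approximately recover a well-separated generating subset when one exists. These results do not say which data have such a subset.

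2. *Greedy hull approximation.* The algorithms in [6, 7] repeatedly select the column farthest from the current hull. A selected column is then far from the hull of its predecessors, but later columns can make it almost redundant. The method in [8] also deletes selected columns, but only those that become exactly redundant.

3. *Analogues for other structures.* For linear spans, rank-revealing QR factorizations [9, 10] select $r$ columns whose residual is controlled by the singular value $\sigma_{r+1}$ and whose conditioning is controlled by $\sigma_r$. They exploit the fact that the distance to a span is a ratio of volumes, which does not apply to convex hulls. In metric spaces, farthest-first selection gives sets that are both separated and covering [11]. In a directed graph, some independent set is reachable from every vertex in at most two steps [12]. The forward–backward pattern of Lemma 2 below is adapted from the standard proof of this last fact.

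**Outline of the paper and contribution** Section 2 sets up the notation. Section 3 answers the question affirmatively in three forms: at a prescribed conditioning (Theorem 1), at all ranks simultaneously (Theorem 2), and at a prescribed rank with a nearly optimal fit (Theorem 3, the main result). We also determine, for every matrix and up to an absolute constant, the smallest ratio $\epsilon/\kappa(W)$ for which Assumption 1 holds (Corollary 1). Section 4 gives lower bounds.

Table 1 summarizes the guarantees. We know of no earlier bound of this kind for convex hulls that is independent of $m$, $n$, $r$ and the column norms.

| Selection | size | residual | conditioning $\kappa$ |
|---|---|---|---|
| Successive deletion | not prescribed | $\le n\delta$ | $>\delta$ |
| Best fit [1] | $r$ | $f_r$ | $\ge f_{r-1}-f_r$ |
| Theorem 1 | not prescribed | $\le4\delta$ | $>\delta$ |
| Theorem 2 | $r$ | $\le16\kappa$ | $\ge f_{r-1}/16$ |
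| Theorem 3 | $r$ | $\le(1+\gamma)f_r$ | $\ge\gamma f_{r-1}/45$ |

**Table 1**. Guarantees for an arbitrary matrix, with $f_r$ defined in (1).

## 2. RESIDUAL, CONDITIONING AND THE COMBINATORIAL MODEL

In Sections 2 and 3, the norm is arbitrary. For $\mathcal S,\mathcal T\subseteq[n]$, define

$$P(\mathcal S)=\operatorname{conv}(\{0\}\cup\{x_j:j\in\mathcal S\}),\qquad d(y,\mathcal S)=\min_{z\in P(\mathcal S)}\|y-z\|,\qquad E(\mathcal T,\mathcal S)=\max_{j\in\mathcal T}d(x_j,\mathcal S).$$

We measure computational cost in *projections*, that is, evaluations of $d$. Each is a convex program. The residual and the conditioning of an index set are

$$f(\mathcal K)=E([n],\mathcal K),\qquad \kappa(\mathcal K)=\min_{k\in\mathcal K}d(x_k,\mathcal K\setminus\{k\}),$$

with the conventions $E(\emptyset,\mathcal S)=0$ and $\kappa(\emptyset)=\infty$. The combinatorial model of [1] is

$$f_r=\min_{|\mathcal K|=r}f(\mathcal K).\tag{1}$$

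Let $\bar r$ be the number of nonzero vertices of $P([n])$, so that $f_0\ge\dots\ge f_{\bar r-1}>f_{\bar r}=0$. If $\mathcal K\neq\emptyset$ and $\kappa(\mathcal K)>0$, then $X$ satisfies Assumption 1 with $W=X(:,\mathcal K)$ and $\epsilon=f(\mathcal K)$.

Both $f$ and $\kappa$ are nonincreasing under inclusion. The function $d(\cdot,\mathcal S)$ is convex, 1-Lipschitz and zero at the origin. Hence it is at most $E(\mathcal T,\mathcal S)$ on all of $P(\mathcal T)$, and

$$E(\mathcal T,\mathcal S)\le E(\mathcal T,\mathcal R)+E(\mathcal R,\mathcal S).\tag{2}$$

Removing the index that attains $\kappa(\mathcal K)$ and applying (2) gives

$$f_{r-1}\le f(\mathcal K)+\kappa(\mathcal K)\quad\text{whenever }|\mathcal K|=r\geq 1.\tag{3}$$

## 3. WELL-CONDITIONED SOLUTIONS OF MODEL (1)

The first lemma gives a condition under which deletion errors do not accumulate: the approximation of each deleted column must put a fixed fraction of its weight on columns that are kept.

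**Lemma 1.** *Let $\mathcal K\subseteq\mathcal A\subseteq[n]$, $\delta>0$ and $0<s<1$. Suppose that for each $j\in\mathcal A\setminus\mathcal K$ there is $\mathcal B_j\subseteq\mathcal A$ with*

$$d(x_j,\mathcal B_j\cup\mathcal K)\le\delta\qquad\text{and}\qquad d(x_j,\mathcal B_j)>\delta+sE(\mathcal K,\mathcal B_j).$$

*Then $E(\mathcal A,\mathcal K)\le\delta/s$.*

*Proof.* Let $j\in\mathcal A\setminus\mathcal K$. By the first hypothesis, $\|x_j-(1-t)y-tz\|\le\delta$ for some $y\in P(\mathcal B_j)$, $z\in P(\mathcal K)$ and $t\in[0,1]$. Convexity gives $d(x_j,\mathcal B_j)\le\delta+tE(\mathcal K,\mathcal B_j)$, so the second hypothesis forces $t>s$. Since $y\in P(\mathcal A)$, convexity also gives

$$d(x_j,\mathcal K)\le\delta+(1-t)\,d(y,\mathcal K)\le\delta+(1-s)E(\mathcal A,\mathcal K).$$

The final bound is trivial for $j\in\mathcal K$. Maximizing over $j\in\mathcal A$ yields $sE(\mathcal A,\mathcal K)\le\delta$. □

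The second lemma meets this condition by selecting columns farthest-first and then pruning them in reverse order.

**Lemma 2.** *Let $\mathcal B\subseteq\mathcal T\subseteq[n]$ and $\delta>0$. With $O(n^2)$ projections, one can find $\mathcal K$ with $\mathcal B\subseteq\mathcal K\subseteq\mathcal T$ such that*

$$E(\mathcal T,\mathcal K)\le4\delta\qquad\text{and}\qquad d(x_k,\mathcal K\setminus\{k\})>\delta\ \text{ for all }k\in\mathcal K\setminus\mathcal B.$$

*Proof. Forward pass.* Set $\mathcal A_0=\mathcal B$. As long as $D_i:=E(\mathcal T,\mathcal A_{i-1})>2\delta$, choose $j_i\in\mathcal T$ attaining this maximum and set $\mathcal A_i=\mathcal A_{i-1}\cup\{j_i\}$. The pass ends with a set $\mathcal A=\mathcal A_p$ satisfying $E(\mathcal T,\mathcal A)\le2\delta$.

*Backward pass.* Start from $\mathcal S=\mathcal A$. For $i=p,\dots,1$, delete $j_i$ from $\mathcal S$ if $d(x_{j_i},\mathcal S\setminus\{j_i\})\le\delta$. Let $\mathcal K$ be the final set. A retained $j_i$ was at distance greater than $\delta$ when tested, and later deletions cannot decrease this distance.

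Suppose that $j_i$ was deleted. At that moment $j_{i+1},\dots,j_p$ had already been tested, so $\mathcal S\setminus\{j_i\}\subseteq\mathcal A_{i-1}\cup\mathcal K$. Thus $d(x_{j_i},\mathcal A_{i-1}\cup\mathcal K)\le\delta$. Moreover,

$$d(x_{j_i},\mathcal A_{i-1})=D_i>\delta+\tfrac12D_i\ge\delta+\tfrac12E(\mathcal K,\mathcal A_{i-1}).$$

Lemma 1 with $s=1/2$ gives $E(\mathcal A,\mathcal K)\le2\delta$, and (2) gives $E(\mathcal T,\mathcal K)\le4\delta$. □

**With prescribed conditioning** Taking $\mathcal B=\emptyset$ and $\mathcal T=[n]$ proves the following.

**Theorem 1.** *For every $X$ and $\delta>0$, a set $\mathcal K$ with $\kappa(\mathcal K)>\delta$ and $f(\mathcal K)\le4\delta$ can be found with $O(n^2)$ projections.*

The theorem can also be applied to $W$ in Assumption 1. However ill conditioned $W$ is, it can be replaced by a subset of its columns with conditioning above $\delta$, at the cost of raising the noise level to $\epsilon+4\delta$.

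**With all ranks at once** We now apply Lemma 2 at geometrically spaced scales, a standard device in hierarchical clustering [13].

**Theorem 2.** *For every $X$, there are sets $\mathcal K_0\subset\dots\subset\mathcal K_{\bar r}$ with $|\mathcal K_r|=r$ such that*

$$f(\mathcal K_r)\le f(\mathcal K_{r-1})\le16\,\kappa(\mathcal K_r)\qquad\text{for }1\le r\le\bar r.$$

*In particular, $X$ satisfies Assumption 1 with $\epsilon\le16\kappa(W)$ at each of these ranks.*

*Proof.* Let $\mathcal S_0$ contain one index for each nonzero vertex of $P([n])$. Then $f(\mathcal S_0)=0$ and $\delta_0:=\kappa(\mathcal S_0)>0$. For $i\ge1$, obtain $\mathcal S_i$ from Lemma 2 with $\mathcal B=\emptyset$, $\mathcal T=\mathcal S_{i-1}$ and threshold $\delta_i=2^i\delta_0$. Using (2),

$$\kappa(\mathcal S_i)\ge\delta_i,\qquad f(\mathcal S_i)\le4(\delta_1+\dots+\delta_i)\le8\delta_i.$$

These sets are nested, and they are empty once $\delta_i>\max_j\|x_j\|$. Order $\mathcal S_0$ so that every $\mathcal S_i$ is a prefix, and let $\mathcal K_r$ be the prefix of length $r$.

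Given $r$, choose $i$ with $|\mathcal S_{i+1}|<r\le|\mathcal S_i|$. Then $\mathcal S_{i+1}\subseteq\mathcal K_{r-1}\subset\mathcal K_r\subseteq\mathcal S_i$, so $f(\mathcal K_{r-1})\le16\delta_i\le16\kappa(\mathcal K_r)$. □

For a converse we use the next lemma, whose proof follows [1, Lemmas 1 and 2].

**Lemma 3.** *Under Assumption 1, $f_r\le2\epsilon$ and $\kappa(W)\le2f_{r-1}+4\epsilon$.*

*Proof.* Choose $\mathcal K^*$ with $H(:,\mathcal K^*)=I_r$. Then $\|x_j-X(:,\mathcal K^*)H(:,j)\|\le2\epsilon$ for all $j$, which proves the first bound.

Let $\mathcal J$ attain $f_{r-1}$. Each column of $H$ has at most one entry above $1/2$, so some $k$ satisfies $H(k,j)\le1/2$ for all $j\in\mathcal J$. Approximating the noisy copy of $w_k$ from $P(\mathcal J)$ gives $h\in\Delta^r$ with $h_k\le1/2$ and $\|w_k-Wh\|\le f_{r-1}+2\epsilon$. On the other hand,

$$\|w_k-Wh\|=(1-h_k)\Big\|w_k-\sum_{l\ne k}\frac{h_l}{1-h_k}w_l\Big\|\ge\frac{\kappa(W)}2.\qquad\square$$

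**Corollary 1.** *For $1\le r\le\bar r$, let $\nu_r$ be the infimum of $\epsilon/\kappa(W)$ over all decompositions of $X$ that satisfy Assumption 1 with $r$ basis columns. Then*

$$\frac18\,\frac{f_r}{f_{r-1}}\le\nu_r\le17\,\frac{f_r}{f_{r-1}}.$$

*Proof.* Write $g=f_r/f_{r-1}\le1$. The lower bound is trivial if $g=0$. Otherwise Lemma 3 gives $\kappa(W)/\epsilon\le4/g+4\le8/g$.

If $g\le16/17$, an optimal solution of (1) has conditioning at least $f_{r-1}/17$ by (3), so $\nu_r\le17g$. If $g>16/17$, Theorem 2 gives $\nu_r\le16<17g$. □

Thus gaps in the sequence $(f_r)$ characterize near-separability, much as gaps between singular values characterize numerical rank.

**With prescribed rank and near-optimal fit** Theorem 2 does not compare $f(\mathcal K_r)$ with $f_r$. Pruning an optimal solution with Lemma 2 nearly preserves its fit, but may leave fewer than $r$ columns, and adding columns back may destroy the conditioning. We therefore construct a sequence of well-conditioned sets whose size cannot jump over $r$. The next lemma halves a residual bound while inserting one column at a time.

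**Lemma 4.** *Let $\mathcal K\subseteq\mathcal T$ satisfy $\kappa(\mathcal K)>4\delta>0$ and $E(\mathcal T,\mathcal K)\le32\delta$. With $O(n^2)$ projections, one can find subsets $\mathcal K=\mathcal K_0,\mathcal K_1,\dots,\mathcal K_p$ of $\mathcal T$, each with at most one more element than its predecessor, such that*

$$\kappa(\mathcal K_i)>\delta\ \text{ and }\ E(\mathcal T,\mathcal K_i)\le44\delta\ \text{ for all }i,\qquad E(\mathcal T,\mathcal K_p)\le16\delta.$$

*Proof.* Apply Lemma 2 with $\mathcal B=\mathcal K$, and write its output as $\mathcal K\cup\{j_1,\dots,j_p\}$ with all $j_i\notin\mathcal K$. Set $\mathcal A_i=\mathcal K\cup\{j_1,\dots,j_i\}$.

To form $\mathcal K_i$, start from $\mathcal S=\mathcal K_{i-1}\cup\{j_i\}$. Go once through the indices $k\in\mathcal S\cap\mathcal K$, deleting $k$ from $\mathcal S$ whenever $d(x_k,\mathcal S\setminus\{k\})\le\delta$. The indices $j_1,\dots,j_i$ are never deleted.

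We have $d(x_k,\mathcal K_i\setminus\{k\})>\delta$ for every $k\in\mathcal K_i$. For $k\in\mathcal K$ this follows from the deletion rule, and for the inserted indices it follows from Lemma 2 because $\mathcal K_i\subseteq\mathcal A_p$. Hence $\kappa(\mathcal K_i)>\delta$.

Now fix $i$ and $k\in\mathcal A_i\setminus\mathcal K_i$, so that $k\in\mathcal K$. Set $\mathcal B_k=\mathcal K\setminus\{k\}$ and $\mu=d(x_k,\mathcal B_k)>4\delta$. When $k$ was deleted, all other current indices belonged to $\mathcal B_k\cup\mathcal K_i$. Therefore $d(x_k,\mathcal B_k\cup\mathcal K_i)\le\delta$. By (2),

$$E(\mathcal K_i,\mathcal B_k)\le E(\mathcal T,\mathcal K)+E(\mathcal K,\mathcal B_k)\le32\delta+\mu,$$

and so

$$\delta+\tfrac1{12}E(\mathcal K_i,\mathcal B_k)\le\frac{44\delta+\mu}{12}<\mu.$$

Lemma 1 with $s=1/12$ gives $E(\mathcal A_i,\mathcal K_i)\le12\delta$. The residual bounds follow from (2), since $E(\mathcal T,\mathcal A_i)\le32\delta$ for all $i$ and $E(\mathcal T,\mathcal A_p)\le4\delta$. □

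Alternating Lemmas 2 and 4 lets us enlarge $\mathcal T$ one column at a time without any growth in the constants.

**Lemma 5.** *Let $\mathcal J\subseteq[n]$ and $\delta>0$. With $O(n^3)$ projections, one can find sets $\mathcal L_0,\dots,\mathcal L_q$ such that*

1. *$|\mathcal L_0|\le|\mathcal J|$, and $|\mathcal L_i|\le|\mathcal L_{i-1}|+1$ for $i\ge1$;*
2. *$\kappa(\mathcal L_i)>\delta$ and $f(\mathcal L_i)\le f(\mathcal J)+44\delta$ for all $i$;*
3. *$f(\mathcal L_q)\le16\delta$.*

*Proof.* We maintain sets $\mathcal S\subseteq\mathcal T$ with $\mathcal J\subseteq\mathcal T$ and $E(\mathcal T,\mathcal S)\le16\delta$. Start from $\mathcal S=\mathcal T=\mathcal J$ and repeat three steps.

- *Prune.* Apply Lemma 2 to $\mathcal S$, with $\mathcal B=\emptyset$ and threshold $4\delta$. This gives $\mathcal K\subseteq\mathcal S$ with $\kappa(\mathcal K)>4\delta$ and $E(\mathcal T,\mathcal K)\le16\delta+16\delta$.
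- *Refine.* Apply Lemma 4 to $\mathcal K$ and $\mathcal T$, and append $\mathcal K_0,\dots,\mathcal K_p$ to the output list.
- *Extend.* Stop if $\mathcal T=[n]$. Otherwise choose $j\notin\mathcal T$, add it to $\mathcal T$, and set $\mathcal S=\mathcal K_p\cup\{j\}$. This restores the invariant.

The first listed set is contained in $\mathcal J$. The first set of each later round is contained in the preceding listed set together with one new index. With Lemma 4, this proves item 1.

Every listed set $\mathcal L$ has $\kappa(\mathcal L)>\delta$ and $E(\mathcal J,\mathcal L)\le44\delta$, so (2) gives item 2. Item 3 holds because $\mathcal T=[n]$ in the last round. There are at most $n+1$ rounds. □

**Theorem 3.** *Let $X$ be any matrix, $1\le r\le\bar r$ and $0<\gamma\le1$. From any $r$ indices $\mathcal J$, one can compute $r$ indices $\mathcal K$ with*

$$f(\mathcal K)\le(1+\gamma)f(\mathcal J)\qquad\text{and}\qquad\kappa(\mathcal K)\ge\frac{\gamma}{45}f_{r-1},$$

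*using $O\big(n^3\log(2+f(\mathcal J)/f_{r-1})\big)$ projections. In particular, some $r$ columns have this conditioning and residual at most $(1+\gamma)f_r$.*

*Proof.* Set $\delta=\gamma f(\mathcal J)/44$. If $\kappa(\mathcal J)\ge\delta$, then (3) gives

$$f_{r-1}\le(44/\gamma+1)\kappa(\mathcal J)\le45\kappa(\mathcal J)/\gamma,$$

and we return $\mathcal J$.

Otherwise $\delta>0$, and (3) gives $f_{r-1}<45\delta/\gamma$. Run Lemma 5. If some $\mathcal L_i$ has exactly $r$ elements, return it. By item 2, its residual is at most $(1+\gamma)f(\mathcal J)$ and its conditioning exceeds $\delta>\gamma f_{r-1}/45$.

If no $\mathcal L_i$ has $r$ elements, item 1 shows that all have fewer. Hence

$$f_{r-1}\le f(\mathcal L_q)\le16\delta\le\tfrac4{11}f(\mathcal J).$$

Complete $\mathcal L_q$ arbitrarily to $r$ indices and restart from that set, whose residual is smaller than that of $\mathcal J$. A $k$th restart implies $0<f_{r-1}\le(4/11)^kf(\mathcal J)$ for the original $\mathcal J$. This bounds the number of restarts. □

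The procedure does not need to know $f_r$ or $f_{r-1}$, so it can post-process the output of any heuristic for (1).

By Lemma 3, any $r$ columns with residual at most $2f_r$ have conditioning at most $10f_{r-1}$. For $\gamma=1$ and an optimal $\mathcal J$, the conditioning in Theorem 3 is therefore optimal among such sets, up to an absolute constant, *for every matrix*.

## 4. LOWER BOUNDS

The norm is now Euclidean. Our examples are easiest to describe through entrywise inequalities, which the next lemma converts into distances.

Let $U=[u_1,\dots,u_p]\in\mathbb R_+^{m\times p}$. For nonempty $\mathcal S\subseteq[p]$, let $\rho(j,\mathcal S)$ be the least $t\ge0$ such that $u_j\le u+t\mathbf 1$ for some $u\in\operatorname{conv}\{u_k:k\in\mathcal S\}$.

**Lemma 6.** *For every such $U$ and every $\eta>0$, there is $X\in\mathbb R^{m\times(p+m-1)}$ such that, with $\mathcal Z=\{p+1,\dots,p+m-1\}$,*

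1. *$|d(x_j,\mathcal S\cup\mathcal Z)-\rho(j,\mathcal S)|\le\eta$ for all $j\in[p]$ and all nonempty $\mathcal S\subseteq[p]$;*
2. *$f(\mathcal K)\ge1/\eta$ unless $\mathcal K=\mathcal S\cup\mathcal Z$ for such an $\mathcal S$.*

*Proof.* For $\tau>0$, let $Qy=(y_1,(y_2-y_1)/\tau,\dots,(y_m-y_1)/\tau)$. Then $\|Q\mathbf 1\|_2=1$ and $\|y\|_\infty\le(1+\tau)\|Qy\|_2$.

For $M>0$, let the columns of $X$ be the images of $u_1,\dots,u_p,-Me_1,\dots,-Me_{m-1}$ under $y\mapsto Q(y+Me_m)$. The origin is the image of $-Me_m$. Thus $P(\mathcal S\cup\mathcal Z)$ is the image of

$$C=\operatorname{conv}\big(\{u_k:k\in\mathcal S\}\cup\{-Me_1,\dots,-Me_m\}\big).$$

Write $\rho=\rho(j,\mathcal S)$. Since $U\ge0$, each point of $C$ is entrywise at most some point of $\operatorname{conv}\{u_k:k\in\mathcal S\}$. Hence $d(x_j,\mathcal S\cup\mathcal Z)\ge\rho/(1+\tau)$.

Conversely, write $u_j=u+\rho\mathbf 1-z$ with $u\in\operatorname{conv}\{u_k:k\in\mathcal S\}$ and $z\ge0$. If $\sigma=\|z\|_1/M\le1$, then $(1-\sigma)u-z\in C$. Hence $d(x_j,\mathcal S\cup\mathcal Z)\le\rho+\sigma\|Qu\|_2$. Item 1 follows by taking $\tau$ small and then $M$ large.

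If $p+i\notin\mathcal K$, every point in the preimage of $P(\mathcal K)$ has a nonnegative $i$th entry, so $d(x_{p+i},\mathcal K)\ge M/(1+\tau)$. If $\mathcal K=\mathcal Z$, every such point has an entry at most $-M/m$, so $d(x_1,\mathcal K)\ge M/(m(1+\tau))$. Item 2 follows for large $M$. □

**The trade-off between fit and conditioning** The factor $\gamma/45$ in Theorem 3 cannot be replaced by $\gamma$.

**Theorem 4.** *For every $0<\gamma<1$, there are $X$ and $r<\bar r$ such that every set $\mathcal K$ of $r$ indices with $f(\mathcal K)\le(1+\gamma)f_r$ has $\kappa(\mathcal K)<\gamma f_{r-1}$.*

*Proof.* Choose $\theta$ with $\gamma<\theta<\min\{1,\gamma/(1-\gamma)\}$, so that $\theta<\gamma(1+\theta)$. Take a tree with two centers $a,b$ joined by an edge of length $\theta$, and attach two leaves to each center by edges of length one.

Give $U$ a column for each node $j$ and a row for each nonempty set of nodes $\mathcal R$. The corresponding entry is the tree distance from $j$ to $\mathcal R$. Then $\rho(j,\mathcal S)$ equals the tree distance from $j$ to $\mathcal S$: row $\mathcal S$ gives the lower bound, and the triangle inequality gives the upper bound.

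Every node is within distance one of $\{a,b\}$. Every other pair, and every single node, leaves some leaf at distance at least $1+\theta$. Apply Lemma 6 with a small $\eta$, and put $r=|\mathcal Z|+2$ and $\mathcal K=\{a,b\}\cup\mathcal Z$. Then

$$|f(\mathcal K)-1|\le\eta,\qquad\kappa(\mathcal K)\le\theta+\eta,$$

while every other set of size $r$ or $r-1$ has residual at least $1+\theta-\eta$. For small enough $\eta$, the set $\mathcal K$ is the only $(1+\gamma)$-optimal solution, and $\kappa(\mathcal K)<\gamma(1+\theta-\eta)\le\gamma f_{r-1}$. □

Letting $\gamma\to0$ shows that $f(\mathcal K)/\kappa(\mathcal K)$ is unbounded over exact solutions of (1), even when the solution is unique.

**The constant at prescribed conditioning** The constant 4 in Theorem 1 is within a factor of two of the best possible. The value 2, which the analogy with directed graphs [12] suggests, is not attainable.

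**Theorem 5.** *There are $X$ and $\delta>0$ such that every $\mathcal K$ with $\kappa(\mathcal K)>\delta$ has $f(\mathcal K)>2.03\,\delta$.*

*Proof.* Define $\phi$ on $\mathbb Z_3$ by $\phi(0)=0$, $\phi(1)=1$ and $\phi(2)=9/5$. For every $c$,

$$\phi(c)-\tfrac45\phi(c-1)\le1,\qquad9\phi(c)+5\phi(c-1)\ge9.\tag{4}$$

Index the columns of $U$ by $(i,c)\in\mathbb Z_3^2$, calling $i$ the block, and its rows by $\mathbb Z_3^3$. Row $(i,a,b)$ has entries

$$\tfrac{79}{70}\phi(c-a)\ \text{ at }(i,c),\qquad\phi(c-b)\ \text{ at }(i+1,c),\qquad0\ \text{ at }(i+2,c).$$

For all $i,c,c'$, we claim that

$$u_{(i,c)}\le\tfrac45u_{(i,c-1)}+\tfrac9{70}u_{(i+1,c')}+\tfrac5{70}u_{(i+1,c'-1)}+\mathbf 1.\tag{5}$$

In rows with first index $i$, this follows from both inequalities in (4). In rows with first index $i-1$, it follows from the first. In the remaining rows, the left side is zero. Note that the three weights in (5) sum to one.

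Apply Lemma 6 with $\eta=10^{-4}$, and set $\delta=1+\eta$. By item 2, it suffices to consider $\mathcal K=\mathcal S\cup\mathcal Z$ with $\mathcal S\ne\emptyset$ and $\kappa(\mathcal K)>\delta$.

Any two elements of $\mathbb Z_3$ are consecutive. If two blocks each contained at least two elements of $\mathcal S$, then (5) would give $\kappa(\mathcal K)\le1+\eta$. So there are blocks $i$ and $i+1$ in which $\mathcal S$ has no elements other than, possibly, $(i,a)$ and $(i+1,b)$. Row $(i,a,b)$ vanishes on $\mathcal S$ and equals $711/350$ at $(i,a+2)$. Therefore $f(\mathcal K)\ge711/350-\eta>2.03\,\delta$. □

**Remark 1** (The sum constraint is needed)**.** *Theorem 1 fails for every constant if $f$ and $\kappa$ are defined with conic hulls. For $R>1$, take the six columns*

$$u_1=(0,1,R),\quad u_2=(R,0,1),\quad u_3=(1,R,0),\quad-Re_1,\quad-Re_2,\quad-Re_3.$$

*Inspecting one coordinate at a time shows that a set with residual below $R$ must contain every $-Re_i$ and at least two of the $u_i$. By cyclic symmetry, suppose it contains $u_1$ and $u_2$. Since $u_1-Ru_2-R(-Re_1)=e_2$, its conditioning is at most one.*

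## 5. CONCLUSION

The hypothesis $\epsilon<\kappa(W)/4$ of [1] is within an absolute constant of a condition that every matrix satisfies at every rank up to $\bar r$. Exact solutions of model (1) can be arbitrarily ill conditioned. Accepting a relative loss $\gamma$ in the fit always secures conditioning of order $\gamma f_{r-1}$, and this rate is optimal.

The numerical constants are not claimed to be sharp. In particular, the best constant in Theorem 1 lies between $2.03$ and $4$, and its value remains open.

## 6. REFERENCES

[1] Nicolas Gillis, "Separable simplex-structured matrix factorization: Robustness of combinatorial approaches," in *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2019.

[2] Sanjeev Arora, Rong Ge, Ravindran Kannan, and Ankur Moitra, "Computing a nonnegative matrix factorization – provably," in *ACM Symposium on Theory of Computing*, 2012, pp. 145–162.

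[3] Nicolas Gillis and Robert Luce, "Robust near-separable nonnegative matrix factorization using linear optimization," *Journal of Machine Learning Research*, vol. 15, pp. 1249–1280, 2014.

[4] Tomohiko Mizutani, "Refinement of Hottopixx method for nonnegative matrix factorization under noisy separability," arXiv:2109.02863, 2021.

[5] Chiranjib Bhattacharyya, Ravindran Kannan, and Amit Kumar, "Random separating hyperplane theorem and learning polytopes," arXiv:2307.11371, 2023.

[6] Nicolas Gillis, "Successive nonnegative projection algorithm for robust nonnegative blind source separation," *SIAM Journal on Imaging Sciences*, vol. 7, no. 2, pp. 1420–1450, 2014.

[7] Avrim Blum, Sariel Har-Peled, and Benjamin Raichel, "Sparse approximation via generating point sets," in *ACM-SIAM Symposium on Discrete Algorithms*, 2016.

[8] Hossein Sartipizadeh and Tyrone L. Vincent, "Computing the approximate convex hull in high dimensions," arXiv:1603.04422, 2016.

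[9] Y. P. Hong and C.-T. Pan, "Rank-revealing QR factorizations and the singular value decomposition," *Mathematics of Computation*, vol. 58, pp. 213–232, 1992.

[10] Ming Gu and Stanley C. Eisenstat, "Efficient algorithms for computing a strong rank-revealing QR factorization," *SIAM Journal on Scientific Computing*, vol. 17, no. 4, pp. 848–869, 1996.

[11] Teofilo F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science*, vol. 38, pp. 293–306, 1985.

[12] Václav Chvátal and László Lovász, "Every directed graph has a semi-kernel," in *Hypergraph Seminar*, Lecture Notes in Mathematics, vol. 411, Springer, 1974, p. 175.

[13] Sanjoy Dasgupta and Philip M. Long, "Performance guarantees for hierarchical clustering," *Journal of Computer and System Sciences*, vol. 70, no. 4, pp. 555–569, 2005.
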